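\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hk}{\widehat k}
\newcommand{\hp}{\widehat p}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\med}{med}

\title{\textbf{The Reiss--Thomas Threshold Rule with and without Random Censoring: Oracle Rate, Limit Law and Breakdown}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Reiss--Thomas rule selects the number of upper order statistics at which a plot of tail-index estimates is most stable. It is widely used, but its support has come from simulations. We give its asymptotic theory for the Hill estimator, its censored version, and the classical and powered Nelson--Aalen estimators. For every weight exponent $0\le\theta<1/2$, the rule attains the rate of the best deterministic threshold for each of these estimators in its root-$k$ Gaussian regime, with no iterated-logarithm loss. We find the joint limit law of the selected threshold and estimate. For the classical Nelson--Aalen estimator, the rule is consistent if and only if the tail uncensoring proportion exceeds $\theta$. Gaussian intervals at the selected threshold can have arbitrarily low coverage, and we give a valid substitute. For the Hill estimator, the worst-case rate of the rule is polynomially slower than the minimax rate. A data-driven cap makes it adaptively minimax without changing its limit law.
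\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 62G32; 62G20; 62N02; 60F17.

\section{Introduction}\label{sec1}
Consider $n$ independent positive lifetimes with continuous distribution function $F$, each subject to an independent censoring time with continuous distribution function $G$. We record the smaller of the two times, $Z$, and whether it is the lifetime. The survival function of $Z$ is $\overline H=\overline F\,\overline G$, and we put $U_H(t)=H^{\leftarrow}(1-1/t)$. Complete data are included by allowing $\overline G\equiv1$.

We take $F$ and $G$ to be absolutely continuous beyond some point, with
\begin{equation}\label{first}
\lambda_1(x)=\frac{xF'(x)}{\overline F(x)}\longrightarrow\frac1{\gamma_1},\qquad
\lambda_2(x)=\frac{xG'(x)}{\overline G(x)}\longrightarrow\frac1{\gamma_2}
\end{equation}
as $x\to\infty$, where $0<\gamma_1<\infty$ and $0<\gamma_2\le\infty$. The index of $Z$ and the tail uncensoring proportion are
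\[
\gamma=(1/\gamma_1+1/\gamma_2)^{-1},\qquad p=\gamma/\gamma_1\in(0,1].
\]
Rates of convergence will be derived under the von Mises form of the second-order condition: for some $\tau_1<0$ and $c>0$,
\begin{equation}\label{second}
\frac1{\lambda_1(x)}=\gamma_1+A_1(x),\qquad |A_1|\in RV_{\tau_1/\gamma_1},\qquad
\lambda_2(x)=\frac1{\gamma_2}+O(x^{-c}),
\end{equation}
where $A_1$ ultimately has a constant sign $s\in\{-1,1\}$. No relation between the two rates is required. The Burr and Fr\'echet laws satisfy \eqref{second}. Throughout,
\[
A(t)=A_1(U_H(t)),\qquad r=-p\tau_1>0,\qquad\text{so that }|A|\in RV_{-r}.
\]

The usual estimators of $\gamma_1$ depend on the number $k$ of upper order statistics retained. Their limit theory treats $k$ as deterministic, whereas applications choose it from the data. A common choice, particularly with censored data, is the stability rule of \citet{RT}. For example, \citet{NGM} prove normality of their powered Nelson--Aalen estimator for deterministic $k$, but their tables rest on a grid version of this rule, and they leave the theory of tuning open. Our subject is the estimator obtained after the rule has been applied.

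Section~\ref{sec2} contains the consistency criterion and the limit law. Section~\ref{sec3} concerns confidence intervals, Section~\ref{sec4} concerns uniform rates, and Section~\ref{sec5} concludes. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:aux}.

\subsection{Three estimator paths}
Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the ordered observations. Put $\delta_i=1$ if $Z_{n-i+1:n}$ is uncensored and $\delta_i=0$ otherwise, and set
\[
\Delta_i=\log\frac{Z_{n-i+1:n}}{Z_{n-i:n}},\qquad \hp_k=\frac1k\sum_{i=1}^k\delta_i .
\]
For a power $a>0$ and a fixed truncation index $m\ge1$, let
\begin{equation}\label{Gamma}
\Gamma_k(a)=a^2\sum_{i=m}^k\frac{\delta_i}{i}\exp\Bigl\{-a\sum_{j=i+1}^k\frac{\delta_j}{j}\Bigr\}\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}} .
\end{equation}
The symbol $\hg_k$ stands for one of the following estimators. To each we attach an \emph{effective power} $\beta$.
\begin{center}
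\begin{tabular}{llll}
\hline
Name & $\hg_k$ & Truncation & Effective power\\
\hline
EFG & $(k\hp_k)^{-1}\sum_{i\le k}i\Delta_i$ & $m=1$ & $\beta=1$\\
MNS & $\Gamma_k(1)$ & $m=1$ & $\beta=p$\\
NGM & $\Gamma_k(\beta/\hp_k)$ & any fixed $m$ & any fixed $\beta>1/2$\\
\hline
\end{tabular}
\end{center}
EFG is the adapted Hill estimator studied by \citet{EFG}; for complete data it is the estimator of \citet{Hill}. MNS is the Nelson--Aalen estimator of \citet{MNS}. NGM is the estimator of \citet{NGM}, who assume $\beta>1$ and $m\to\infty$ in their theory and use $m=3$ in their computations. Let $\nu=\min\{i\ge m:\delta_i=1\}$. For $k<\nu$ the estimator is zero or undefined, and we set $\hg_k=0$.

\subsection{The Reiss--Thomas rule}
Fix $0\le\theta<1/2$ and an integer $k_0\ge2$, and let $K_n\le n-1$ tend to infinity. The stability criterion is
\begin{equation}\label{RT}
R_n(k)=\frac1k\sum_{i=1}^k i^\theta\,\bigl|\hg_i-\med(\hg_1,\dots,\hg_k)\bigr| .
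\end{equation}
The selected threshold $\hk$ is its smallest minimizer over the \emph{admissible} range $\max(k_0,\nu)\le k\le K_n$. This range is nonempty with probability tending to one. Its lower end removes the trivial zeros of $R_n$. The rule needs no critical value, variance estimate or second-order estimate.

\subsection{Earlier work on threshold selection}
\citet{NFA} calibrated \eqref{RT} by simulation. We know of no previous limit theorem for it, or proof of consistency, even for complete data.

Other selection methods for the Hill estimator fall into two groups. The first aims at the asymptotically optimal $k$ for a fixed distribution, through auxiliary estimates or resampling \citep{HW85,DK,DHPV}. The second uses Lepski-type comparisons and gives uniform or non-asymptotic guarantees, which carry an iterated-logarithm factor \citep{CK,BT,LST}. The closest result in spirit is that of \citet{DJRW}, who showed that the popular minimum-distance rule selects a sample fraction that stays random in the limit.

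Several of our tools have precedents. A Gaussian approximation of the whole Hill plot is due to \citet{KR}. The representation of the censoring indicators by independent uniform variables appears in \citet{EFG} and \citet{BWW}. The use of lower bounds on the noise to justify a heuristic tuning rule is familiar from inverse problems \citep{BR}.

\subsection{Why the rule finds the right scale, and when it cannot}
Between the ranks $k/4$ and $k$, a Gaussian path fluctuates by about $k^{-1/2}$ and drifts by about $|A(n/k)|$. One therefore expects
\[
R_n(k)\approx k^\theta\bigl\{k^{-1/2}+|A(n/k)|\bigr\},
\]
which is smallest when noise and bias are comparable. The danger is that the path is accidentally flat at one of the roughly $\log n$ earlier scales. The degree of flatness needed to win increases geometrically with the number of scales separating it from the optimal one. The probabilities of such accidents are therefore summable, and no iterated logarithm appears.

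For MNS with $p<1/2$, the dominant random term has order $k^{-p}\log k$. If $\theta\ge p$, the criterion then grows with $k$ from the start, and the rule never leaves the largest observations.

\section{Asymptotic theory for the selected estimator}\label{sec2}
Let $W$ be a standard Wiener process, and put
\begin{equation}\label{xi}
\sigma=\frac{\gamma_1}{\sqrt p},\qquad
B_n(k)=\frac{\beta}{\beta+r}A(n/k),\qquad
\xi(t)=\beta t^{-\beta}\int_0^tu^{\beta-1}\,dW(u).
\end{equation}
The process $\xi$ is defined for $\beta>1/2$. It satisfies $\operatorname{Var}\xi(t)=\beta^2/\{(2\beta-1)t\}$, and $\sqrt c\,\xi(c\,\cdot)$ has the law of $\xi$ for every $c>0$. Since \eqref{RT} involves all ranks simultaneously, we begin with an approximation of the entire path.

\begin{theorem}[Approximation of the estimator path]\label{th1}
Assume \eqref{first} and \eqref{second}, and fix $\varepsilon\in(0,1)$. On a suitable probability space, for every $l_n\to\infty$, the following hold uniformly in $l_n\le k\le n^{1-\varepsilon}$.

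\emph{(i)} If $\beta>1/2$, then for some $\kappa>0$,
\begin{equation}\label{pathG}
\hg_k-\gamma_1=\sigma\xi(k)+B_n(k)\{1+o_\Pp(1)\}+O_\Pp(k^{-1/2-\kappa}).
\end{equation}

\emph{(ii)} For MNS with $p<1/2$, there is an almost surely nonzero random variable $\Xi$ such that
\begin{equation}\label{pathS}
\hg_k-\gamma_1=\Xi\,k^{-p}\log k\,\{1+o_\Pp(1)\}+B_n(k)\{1+o_\Pp(1)\}.
\end{equation}
\end{theorem}

\begin{theorem}[Consistency and its breakdown]\label{th2}
\emph{(i)} Assume only \eqref{first}, and let $K_n/n\to0$. If $\theta<\beta$, then $\hg_{\hk}\xrightarrow{\Pp}\gamma_1$. This covers EFG and NGM for every $p\in(0,1]$, and MNS for $p>\theta$.

\emph{(ii)} Assume \eqref{first} and \eqref{second}. For MNS with $p\le\theta$,
\[
\hk=O_\Pp(1)\qquad\text{and}\qquad |\hg_{\hk}-\gamma_1|^{-1}=O_\Pp(1).
\]
In particular, $\hg_{\hk}$ is inconsistent.

\emph{(iii)} Assume \eqref{first}, \eqref{second} and $\log K_n\sim\log n$. For MNS with $\theta<p<1/2$, let $k_n'\to\infty$ satisfy $(k_n')^{-p}\log k_n'\sim|A(n/k_n')|$. Then $\hk/k_n'$ and $k_n'/\hk$ are $O_\Pp(1)$, and $\hg_{\hk}-\gamma_1=O_\Pp\{(k_n')^{-p}\log k_n'\}$.
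\end{theorem}

For $\beta>1/2$, bias and noise balance at the integers $k_n$ determined asymptotically by
\begin{equation}\label{kn}
\sqrt{k_n}\,|B_n(k_n)|\longrightarrow\sigma,\qquad\text{so that}\qquad k_n=n^{2r/(1+2r)+o(1)} .
\end{equation}
The deterministic threshold minimizing the asymptotic mean squared error is equivalent to a constant multiple of $k_n$. Thus $k_n^{-1/2}$ is the oracle rate.

For a continuous function $f$ on $(0,\infty)$, let $\med_tf$ be the median of its values under the uniform law on $(0,t)$. Define
\begin{equation}\label{limitR}
\cR(t;f)=\frac1t\int_0^tu^\theta|f(u)-\med_tf|\,du,\qquad Y(t)=\xi(t)+t^r .
\end{equation}

\begin{theorem}[Oracle rate and limit law]\label{th3}
Assume \eqref{first}, \eqref{second}, $\beta>1/2$ and $\log K_n\sim\log n$. Almost surely, $\cR(\cdot\,;Y)$ has a unique minimizer $T\in(0,\infty)$, and
\begin{equation}\label{limit}
\Bigl(\frac{\hk}{k_n},\ \sqrt{k_n}\,(\hg_{\hk}-\gamma_1)\Bigr)\xrightarrow{\mathcal D}\bigl(T,\ s\sigma Y(T)\bigr).
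\end{equation}
The law of $(T,Y(T))$ depends only on $(\theta,\beta,r)$, and $T$ is nondegenerate.
\end{theorem}

\noindent\textbf{Interpretation of the limit.} The rule attains the oracle rate without knowledge of $r$, $p$ or the size of the bias. The limit does not involve $k_0$ or $K_n$. In particular, one may search up to $K_n=n-1$, whatever the shape of the distribution outside its tail. Choosing among finitely many NGM pairs $(\beta,m)$, each with its own $\hk$, also preserves the rate. Because $T$ is nondegenerate, the rule does not estimate the optimal threshold consistently, unlike the procedures of \citet{DK} and \citet{DHPV}.

\begin{remark}[A second censoring barrier]
The familiar barrier $p=1/2$ concerns the Gaussian theory of MNS. Theorem~\ref{th2} locates another at $p=\theta$, where consistency of the selected estimator is lost. Truncation to a deterministic intermediate threshold would not have this defect, by \eqref{pathS}. Taking $\theta=0$ restores consistency for all $p$. Powering with $\beta>1/2$ restores it for all $\theta<1/2$, which is a further argument for the construction of \citet{NGM}.
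\end{remark}

\begin{remark}[Comparison with published numerical results]
\citet{NGM} use $\theta=0.3$. In their simulations with $p=0.3$, the selected MNS estimator underestimates $\gamma_1$ by $42\%$ to $51\%$ on average. For their AIDS data, the MNS path selects the smallest eligible rank, $50$, at which $\hp_k=0.26$. The resulting estimate is $0.163$, against $0.579$ to $0.818$ for the other paths. These observations agree with Theorem~\ref{th2}(ii), although they concern finite samples and the AIDS data need not satisfy \eqref{first}.
\end{remark}

\section{Confidence intervals after threshold selection}\label{sec3}
The Gaussian theory for deterministic $k$ suggests the standard error
\[
\widehat{\mathrm{se}}_k=\frac{\beta\,\hg_k}{\sqrt{k\hp_k(2\beta-1)}},
\]
with $\beta$ replaced by $\hp_k$ for MNS. It cannot in general be used at $\hk$, but it can be used slightly below.

\begin{theorem}[Studentized limits]\label{th4}
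Assume the conditions of Theorem~\ref{th3}.

\emph{(i)} We have $(\hg_{\hk}-\gamma_1)/\widehat{\mathrm{se}}_{\hk}\xrightarrow{\mathcal D}s\beta^{-1}\sqrt{(2\beta-1)T}\,Y(T)$. For fixed $\theta$ and $\beta$, $\sqrt T\,Y(T)\to\infty$ in probability as $r\downarrow0$. Hence the limiting coverage of $\hg_{\hk}\pm z\,\widehat{\mathrm{se}}_{\hk}$ tends to zero with $r$, for every fixed $z$.

\emph{(ii)} Let $\ell_n\to\infty$ with $\log\ell_n=o(\log n)$, and put $\widetilde k=\lceil\hk/\ell_n\rceil$. Then
\[
(\hg_{\widetilde k}-\gamma_1)/\widehat{\mathrm{se}}_{\widetilde k}\xrightarrow{\mathcal D}\mathcal N(0,1).
\]
\end{theorem}

Since $r=p|\tau_1|$, strong censoring moves EFG and NGM towards the failure in (i). Part (ii) gives intervals with the nominal pointwise coverage. Their length is $O_\Pp(\sqrt{\ell_n/k_n})$, which exceeds the oracle rate by an arbitrarily slowly growing factor.

\section{Uniform rates over Hall--Welsh classes}\label{sec4}
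In this section the data are complete and $\hg_k$ is the Hill estimator. For $r>0$ and $L\ge1$, let $\mathcal H(r,L)$ be the class of laws whose tail quantile function is absolutely continuous and satisfies, for some $\gamma_1>0$,
\[
\frac{tU_F'(t)}{U_F(t)}=\gamma_1+A(t)>0,\qquad |A(t)|\le L\gamma_1t^{-r},\qquad t>1 .
\]
The minimax rate over such classes is $n^{-r/(1+2r)}$ when $r$ is known \citep{HW84}. It is $(\log\log n/n)^{r/(1+2r)}$ when $r$ is unknown \citep{CK,BT}. The oracle property in Theorem~\ref{th3} therefore cannot be uniform. The next theorem measures the loss and shows how to reduce it to the unavoidable minimum.

Let $\widehat K_n$ be the largest $K\le n-1$ such that
\begin{equation}\label{cap}
|\hg_j-\hg_i|\le4\hg_i\sqrt{(\log\log n)/i}\qquad\text{whenever }\log n\le i\le j\le K .
\end{equation}
This is a stopping index of the kind used by \citet{DK} and \citet{BT}.

\begin{theorem}[Worst-case rate and the capped rule]\label{th5}
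\emph{(i)} Let $K_n=n-1$ and
\[
e_n=n^{-\frac{r}{1+2r}\cdot\frac{r+\theta}{1+r+\theta}} .
\]
For some $c>0$,
\[
\liminf_{n\to\infty}\ \sup_{F\in\mathcal H(r,L)}\Pp\bigl(|\hg_{\hk}/\gamma_1-1|\ge ce_n\bigr)\ge\tfrac12 .
\]
If $r\le1+\theta$, this rate is exact: $\hg_{\hk}/\gamma_1-1=O_\Pp(e_n)$ uniformly over $\mathcal H(r,L)$.

\emph{(ii)} Let $K_n=\widehat K_n$. For every $r>0$ and $L\ge1$, uniformly over $\mathcal H(r,L)$,
\[
\hg_{\hk}/\gamma_1-1=O_\Pp\bigl\{(\log\log n/n)^{r/(1+2r)}\bigr\}.
\]
Moreover, \eqref{limit} continues to hold at every fixed $F$ satisfying \eqref{second}.
\end{theorem}

For $r=1$ and $\theta=0.3$, the worst-case exponent of the original rule is about $0.19$, against the minimax value $1/3$. The capped rule attains the adaptive minimax rate on every class, and it pays no iterated logarithm at any fixed second-order tail. We know of no earlier selection rule for which both properties have been proved.

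\section{Conclusion}\label{sec5}
The Reiss--Thomas rule finds the correct order of the threshold at every fixed second-order tail, provided that the random part of the path decays faster than $k^{-\theta}$. This holds for the Hill, EFG and powered Nelson--Aalen estimators at every censoring level. For the classical Nelson--Aalen estimator it fails exactly when $p\le\theta$. Valid Gaussian intervals and uniform optimality each require a small modification of the rule.

Our statements concern convergence in probability and in law, not moments. For $\tau_1=0$, and for MNS at $p=1/2$, we have proved only consistency. The exact worst-case exponent for $r>1+\theta$ remains open.

\appendix
\section{Proofs of the main results}\label{app:proofs}
The five proofs below use six lemmas from Appendix~\ref{app:aux}. We use Potter bounds and the uniform convergence theorem as in \citet[Theorems 1.5.2 and 1.5.6]{BGT}.

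The variable $V=-\log\overline H(Z)$ is standard exponential. Let $\pi(v)$ be the probability of being uncensored given $V=v$. For large $v$, and with $\lambda_1,\lambda_2$ evaluated at $U_H(e^v)$,
\begin{equation}\label{pig}
\pi(v)=\frac{\lambda_1}{\lambda_1+\lambda_2},\qquad
\frac{d}{dv}\log U_H(e^v)=\frac1{\lambda_1+\lambda_2}=\pi(v)\{\gamma_1+A(e^v)\}.
\end{equation}
Take independent standard exponential variables $E_i$ and uniform variables $U_i$, $i\ge1$. By R\'enyi's representation, we may realize all samples as
\[
V_i=\sum_{j=i}^n\frac{E_j}{j},\qquad Z_{n-i+1:n}=U_H(e^{V_i}),\qquad \delta_i=\ind\{U_i\le\pi(V_i)\}.
\]
A superscript $0$ marks quantities computed from the \emph{ideal sequence} $\Delta_i^0=\gamma E_i/i$, $\delta_i^0=\ind\{U_i\le p\}$, which does not depend on $n$. Put $x_k=\hg_k-\gamma_1$ and
\[
d_i=i\int_{V_{i+1}}^{V_i}\pi(v)\,dv-\delta_i,\qquad
b_i=i\int_{V_{i+1}}^{V_i}\pi(v)A(e^v)\,dv,\qquad M_k=\sum_{i\le k}d_i .
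\]
When $V_{i+1}$ is large, \eqref{pig} gives
\begin{equation}\label{split}
i\Delta_i-\gamma_1\delta_i=\gamma_1d_i+b_i .
\end{equation}
The variables $d_i^0=pE_i-\delta_i^0$ are independent and identically distributed, with mean zero, variance $p$ and an exponential moment. By \citet{KMT}, we may choose $W$ so that
\begin{equation}\label{kmt}
M_k^0=\sqrt p\,W(k)+O(\log 2k)\qquad\text{almost surely.}
\end{equation}

\noindent\textbf{Conventions.} Under \eqref{second}, put $N=\lfloor n^{1-\varepsilon}\rfloor$. Every subsequence has a further subsequence along which the convergence in Lemma~\ref{lem:coupling} is almost sure. All our conclusions concern tightness or convergence in probability or in law, so we may assume that this convergence is almost sure. We then argue pathwise. The constants $c$, $C$, and those implicit in $O(\cdot)$, are positive and finite. They may be random but do not depend on $k$ or $n$, and the bounds hold for large $n$ and all $k\le N$. The symbol $o(1)$ denotes a bounded array that tends to zero as the rank and $n$ both tend to infinity, with the rank at most $N$.

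\subsection{Proof of Theorem 1: Approximation of the estimator path}
Take $\kappa\le1/3$ as in Lemma~\ref{lem:coupling}, with $\kappa<\beta-1/2$ if $\beta>1/2$. That lemma and \eqref{kmt} give
\begin{equation}\label{Mk}
M_k=\sqrt p\,W(k)+O(k^{1/2-\kappa}),\qquad M_k=O(k^{1/2+\eta})\quad\text{for every }\eta>0 .
\end{equation}
We prove \eqref{pathG} pathwise, with $\kappa/2$ in place of $\kappa$. The finitely many ranks below $\nu$ are absorbed in the remainder. For EFG, \eqref{split} gives $x_k=(\gamma_1M_k+\sum_{i\le k}b_i)/(k\hp_k)$, and the result follows from \eqref{Mk} and Lemma~\ref{lem:weights}.

\emph{An exact identity.} For MNS and NGM, fix $k\ge\nu$ and let $a$ be the power used at rank $k$. By Lemma~\ref{lem:weights}, $a=\beta/p+O(k^{-\kappa})$. With $\chi(y)=y-1+e^{-y}\in[0,y^2/2]$, define
\[
w_i=\exp\Bigl\{a\sum_{j=m}^i\frac{\delta_j}j\Bigr\},\qquad
\Pi_j=1-\sum_{i=m}^j\chi(a\delta_i/i)\,w_i .
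\]
Since $(a\delta_i/i)w_i=w_i-w_{i-1}+\chi(a\delta_i/i)w_i$, we have $\sum_{i=m}^j(a\delta_i/i)w_i=w_j-\Pi_j$. Exchanging the order of summation in \eqref{Gamma} gives $w_k\Gamma_k(a)=a\sum_{j=m}^k\Delta_j(w_j-\Pi_j)$. We subtract $\gamma_1w_k=\gamma_1\{\sum_{i=m}^k(a\delta_i/i)w_i+\Pi_k\}$ and apply \eqref{split}. With $S_k=\sum_{i=m}^kw_id_i/(iw_k)$, the result is
\begin{equation}\label{identity}
x_k=\gamma_1aS_k+a\sum_{i=m}^k\frac{w_i}{w_k}\frac{b_i}i-\frac1{w_k}\Bigl\{\gamma_1\Pi_k+a\sum_{i=m}^k\Delta_i\Pi_i\Bigr\}.
\end{equation}

\emph{Bias and boundary terms.} Lemma~\ref{lem:weights} and the inequality $k^{-\kappa}\log(k/i)\le i^{-\kappa}/\kappa$ yield
\begin{equation}\label{wi}
w_i\asymp i^\beta,\qquad w_i/w_k=(i/k)^\beta\{1+O(i^{-\kappa})\},\qquad m\le i\le k .
\end{equation}
By the same lemma, the second term of \eqref{identity} equals $B_n(k)\{1+o(1)\}$. Also $|\Pi_j|\le1+C\sum_{i\le j}i^{\beta-2}$ and $\sum_{i\le k}\Delta_i=O(\log2k)$. The third term is therefore $O(k^{-\min(\beta,1)}\log^22k)$.

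\emph{The stochastic term.} Summation by parts gives
\begin{equation}\label{abel}
S_k=\frac{M_k}k+\sum_{i=m}^{k-1}\frac{w_i}{w_k}M_i\Bigl\{\frac{1-a\delta_{i+1}}{i^2}+O(i^{-3})\Bigr\}+O(k^{-\beta}).
\end{equation}
These formulas also apply to the ideal sequence, for which $b_i=0$. Taking absolute values in \eqref{abel}, and using the direct formula for EFG, we obtain for all three estimators and every $\eta>0$
\begin{equation}\label{crude}
x_k^0=O(k^{-\min(\beta,1/2)+\eta}).
\end{equation}

Let $\beta>1/2$, and use \eqref{Mk} with $\eta=\kappa/2$. In \eqref{abel}, drop the $O(i^{-3})$ term and replace in turn $w_i/w_k$ by $(i/k)^\beta$, $a$ by $\beta/p$, $M_i$ by $M_i^0$, and $\delta_{i+1}$ by $\delta_{i+1}^0$. On a block $l\le i<2l$, each step costs $O(k^{-\beta}l^{\beta-1/2-\kappa/2})$; for the last step this follows from Lemma~\ref{lem:coupling}. Summing over dyadic blocks gives $O(k^{-1/2-\kappa/2})$.

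The martingale $\sum_ii^{-3/2+\kappa/2}M_i^0(\delta_{i+1}^0-p)$ is bounded in $L^2$ and so converges almost surely. Kronecker's lemma gives
\[
\sum_{i<k}i^{\beta-2}M_i^0(\delta_{i+1}^0-p)=O(k^{\beta-1/2-\kappa/2}).
\]
Thus $\delta_{i+1}^0$ may be replaced by $p$ at the same cost. By \eqref{kmt}, and because $W$ oscillates by $O(\log2i)$ on $[i,i+1]$,
\[
S_k=\sqrt p\Bigl\{\frac{W(k)}k+(1-\beta)k^{-\beta}\int_0^ku^{\beta-2}W(u)\,du\Bigr\}+O(k^{-1/2-\kappa/2}).
\]
Integration by parts identifies the braces with $\xi(k)/\beta$. This proves (i). It also shows that $\xi(t)\to0$ almost surely as $t\to\infty$.

\emph{Strong censoring.} Let $a=m=1$ and $p<1/2$. Then \eqref{Mk}, \eqref{wi} and \eqref{abel} give $S_k=O(k^{-p})$. The terms of $\Pi_k$ converge to their ideal versions and are bounded by $Ci^{p-2}$, so $\Pi_k=\Pi_\infty^0+o(1)$. Moreover $i\Delta_i/E_i\to\gamma$ uniformly for $i\le N$, and $\sum_{i\le k}E_i/i\sim\log k$. Hence
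\[
\sum_{i\le k}\Delta_i\Pi_i=\{\gamma\Pi^0_\infty+o(1)\}\log k,\qquad k\ge2 .
\]
Lemma~\ref{lem:weights} gives $w_k=e^{z}k^p\{1+o(1)\}$, so \eqref{pathS} holds with $\Xi=-\gamma e^{-z}\Pi^0_\infty$, provided that this variable is nonzero.

The series $1-\Pi_\infty^0=\sum_i\chi(\delta_i^0/i)w_i^0$ is finite and strictly increasing in each $\delta_i^0$. Given $(\delta_i^0)_{i>l}$, the values of $(\delta_1^0,\dots,\delta_l^0)$ at which it equals one thus form an antichain in $\{0,1\}^l$. The Lubell--Yamamoto--Meshalkin inequality says that an antichain with $N_j$ elements of weight $j$ satisfies $\sum_jN_j/\binom lj\le1$. Therefore
\[
\Pp(\Pi_\infty^0=0)\le\max_j\binom ljp^j(1-p)^{l-j}\longrightarrow0\qquad\text{as }l\to\infty .
\]

\subsection{Proof of Theorem 2: Consistency and its breakdown}
\emph{Part (i).} The bound \eqref{crude} concerns only the ideal sequence, so it does not require \eqref{second}. Together with Lemma~\ref{lem:crit}, it gives $R^0(k)\to0$. By Lemma~\ref{lem:ideal}, $R_n(k)\to R^0(k)>0$ for each fixed admissible $k$. Any finite set of admissible ranks is therefore beaten, for large $n$, by some larger fixed rank. Thus $\hk\to\infty$ almost surely.

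It remains to show that $x_k\to0$ as $k,n\to\infty$ with $k\le K_n$. Fix a small $\eta>0$, and put $p_-=p-\eta$, $p_+=\min(1,p+\eta)$ and $\delta_i^\pm=\ind\{U_i\le p_\pm\}$. Since $V_{K_n+1}\to\infty$, for large $n$ and all $i\le K_n$,
\[
\delta_i^-\le\delta_i\le\delta_i^+,\qquad|i\Delta_i-\gamma E_i|\le\eta E_i .
\]
For EFG, the strong law completes the argument. For the other estimators, the power lies for large $k$ between constants $a_-$ and $a_+$ that tend to $\beta/p$ as $\eta\downarrow0$. Thus
\[
\hg_k\le a_+^2(\gamma+\eta)\sum_{i=m}^k\frac{\delta_i^+}i\exp\Bigl\{-a_-\sum_{j=i+1}^k\frac{\delta_j^-}j\Bigr\}\sum_{j=i}^k\frac{E_j}j .
\]
The series $\sum(\delta_j^--p_-)/j$ and $\sum(E_j-1)/j$ converge. By the strong law, the right side therefore tends to
\[
a_+^2(\gamma+\eta)p_+\int_0^1u^{a_-p_--1}\log(1/u)\,du=\frac{a_+^2(\gamma+\eta)p_+}{(a_-p_-)^2}.
\]
Reversing the signs gives a lower bound. Both limits tend to $\gamma_1$ as $\eta\downarrow0$.

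\emph{Parts (ii) and (iii).} For $k/4<i\le k/2$ and $u=i/k$, \eqref{pathS} gives
\[
x_{2i}-x_i=\Xi k^{-p}\log k\,\{(2^{-p}-1)u^{-p}+o(1)\}+B_n(k)\{(2^r-1)u^r+o(1)\}.
\]
The functions $u^{-p}$ and $u^r$ are linearly independent on $[1/4,1/2]$, and all norms on their span are equivalent. With $D_n$ as in Lemma~\ref{lem:crit}, there is therefore a finite random $l$ such that
\begin{equation}\label{Dstrong}
R_n(k)\ge D_n(k)\ge ck^\theta\{k^{-p}\log k+|A(n/k)|\},\qquad l\le k\le N .
\end{equation}
The same lemma handles all larger ranks. Since $D_n(N)\ge cN^\theta|A(n/N)|$, for large $n$ we have
\begin{equation}\label{far}
R_n(k)\ge\frac NnD_n(N)\ge n^{\theta-(2+r)\varepsilon},\qquad N<k<n .
\end{equation}

If $\theta\ge p$, choose $\varepsilon<\theta/(2+r)$. The bound in \eqref{far} then diverges, and the bound in \eqref{Dstrong} is at least $c\log k$. The criterion converges at the smallest admissible rank, so $\hk$ stays bounded. Lemma~\ref{lem:ideal} then gives $\liminf|x_{\hk}|>0$, which proves (ii).

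If $\theta<p$, then $k_n'=n^{r/(p+r)+o(1)}$. By Lemma~\ref{lem:crit} and \eqref{pathS},
\[
R_n(\hk)\le R_n(k_n')\le C(k_n')^{\theta-p}\log k_n' ,
\]
which decays like a power of $n$. For small $\varepsilon$, \eqref{far} excludes $\hk>N$, and Lemma~\ref{lem:ideal} excludes $\hk<l$. The first term of \eqref{Dstrong} now forces $\hk\ge ck_n'$. By Potter bounds, the second forces $\hk\le Ck_n'$. Substitution in \eqref{pathS} proves (iii).

\subsection{Proof of Theorem 3: Oracle rate and limit law}
The assertions about $T$ are in Lemma~\ref{lem:limit}. Choose $\varepsilon$ so small that $N/k_n\to\infty$ and $k_n^{1/2-\theta}n^{\theta-(2+r)\varepsilon}\to\infty$. Put
\[
Y_n(t)=s\sigma^{-1}\sqrt{k_n}\,x_{\lceil k_nt\rceil},\qquad
\cR_n(t)=\sigma^{-1}k_n^{1/2-\theta}R_n(\lceil k_nt\rceil).
\]

\emph{Convergence on compact intervals.} The process $\xi_n(t)=s\sqrt{k_n}\,\xi(k_nt)$ has the law of $\xi$. By \eqref{pathG} and \eqref{kn}, $Y_n(t)-\xi_n(t)-t^r\to0$ in probability, locally uniformly on $(0,\infty)$. The running medians converge as well, by Lemma~\ref{lem:limit}(a). For $\eta\le1$, the contribution of the first ranks satisfies
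\[
k_n^{-1/2-\theta}\sum_{i\le\eta k_n}i^\theta|x_i|\le\sigma k_n^{-1/2}\sum_{i\le\eta k_n}|\xi(i)|+C\eta^{1/2},
\]
and the first term on the right has expectation $O(\eta^{1/2})$. On the remaining ranks, the criterion is a Riemann sum. Letting $\eta\downarrow0$ gives
\begin{equation}\label{compact}
(Y_n,\cR_n)\xrightarrow{\mathcal D}(Y,\cR(\cdot\,;Y))\qquad\text{locally uniformly on }(0,\infty).
\end{equation}
In particular, $R_n(\hk)\le R_n(k_n)=O_\Pp(k_n^{\theta-1/2})$.

\emph{Small ranks.} We have $\max_{i\le k_n}|A(n/i)|=O(k_n^{-1/2})$. Lemma~\ref{lem:early} therefore applies and gives $k_n/\hk=O_\Pp(1)$.

\emph{Large ranks.} By scaling, $\sup_{t\ge k_n}|\xi(t)|=O_\Pp(k_n^{-1/2})$. Also $B_n(2i)-B_n(i)=B_n(i)\{2^r-1+o(1)\}$. Thus, uniformly for $4k_n\le k\le N$,
\[
D_n(k)\ge k^\theta\bigl\{c|A(n/k)|-O_\Pp(k_n^{-1/2})\bigr\}.
\]
Potter bounds turn this into
\[
k_n^{1/2-\theta}R_n(k)\ge(k/k_n)^\theta\bigl\{c(k/k_n)^{r/2}-O_\Pp(1)\bigr\}.
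\]
At $k=N$ the bias dominates, so \eqref{far} holds with probability tending to one. By the choice of $\varepsilon$, it excludes $\hk>N$. Hence $\hk/k_n=O_\Pp(1)$.

\emph{Identification.} The triple $(Y_n,\cR_n,\hk/k_n)$ is asymptotically tight, with its last coordinate in $(0,\infty)$. In any subsequential limit, that coordinate minimizes $\cR(\cdot\,;Y)$ by \eqref{compact}, so it equals $T$. Evaluation at $\hk/k_n$ gives \eqref{limit}, and also
\begin{equation}\label{minvalue}
k_n^{1/2-\theta}R_n(\hk)\xrightarrow{\mathcal D}\sigma\cR(T;Y)>0 .
\end{equation}

\subsection{Proof of Theorem 4: Studentized limits}
The convergence in (i) follows from \eqref{limit} and Lemma~\ref{lem:weights}. To let $r\downarrow0$, keep the path $\xi$ fixed. The criterion is unchanged by adding a constant to the path, so $\cR(t;Y)\to\cR(t;\xi)$ for each $t$. Since $\cR(t;\xi)$ has the law of $t^{\theta-1/2}\cR(1;\xi)$, its infimum over $t$ is almost surely zero. Hence $\cR(T;Y)\to0$.

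For fixed $y\ge1$, \eqref{contD} gives
\[
2\inf_{t\le y}\cR(t;Y)\ge\inf_{j\in\mathbb Z,\ 2^j\le y}\cD(2^j;\xi)-(2^r-1)y^{\theta+r}.
\]
The infimum on the right is positive, by the proof of Lemma~\ref{lem:limit}(b). Thus $T\to\infty$ almost surely. Since $\xi$ vanishes at infinity, eventually $Y(T)\ge1/2$, and (i) follows.

For (ii), put $\xi_n'(t)=\sqrt{k_n/\ell_n}\,\xi(k_nt/\ell_n)$. The correlation of $\xi(u)$ and $\xi(t)$ is $(u/t)^{\beta-1/2}$ for $u\le t$. Hence $(\xi_n,\xi_n')$ converges to a pair $(\xi,\xi')$ of independent copies. The identification step above shows that $(\hk/k_n,\xi_n')$ converges to $(T,\xi')$, with $T$ independent of $\xi'$. We also have $\widetilde k\to\infty$ and $\sqrt{\widetilde k}\,B_n(\widetilde k)\to0$ in probability. By \eqref{pathG},
\[
\sqrt{\widetilde k}\,x_{\widetilde k}\xrightarrow{\mathcal D}\sigma\sqrt T\,\xi'(T)\sim\mathcal N\Bigl(0,\frac{\sigma^2\beta^2}{2\beta-1}\Bigr).
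\]
Slutsky's theorem completes the proof.

\subsection{Proof of Theorem 5: Worst-case rate and the capped rule}
Both rules and the relative error are invariant under positive powers of the data, so we take $\gamma_1=1$. Consider an arbitrary sequence $F_n\in\mathcal H(r,L)$, and in this proof set $k_n=\lceil n^{2r/(1+2r)}\rceil$. Write
\[
x_k=\zeta_k+\overline b_k,\qquad\zeta_k=\frac1k\sum_{i\le k}(E_i-1),\qquad\overline b_k=\frac1k\sum_{i\le k}b_i .
\]
Lemma~\ref{lem:ideal}(a) gives $|b_i|\le CE_i(i/n)^r$ for all $i<n$, with $C$ independent of $F_n$. It follows that $|\overline b_k|\le C(k/n)^r$ and
\begin{equation}\label{speed}
|x_k-x_i|\le C(k/n)^r\,\frac{k-i}k+C(|\zeta_k|+|\zeta_i|),\qquad k/2\le i\le k<n .
\end{equation}
Lemma~\ref{lem:crit} gives $R_n(k_n)=O_\Pp(k_n^{\theta-1/2})$, and Lemma~\ref{lem:early} applies by \eqref{kmt}. If $k_n$ is admissible, we thus have $k_n/\hk=O_\Pp(1)$. The sequence $\zeta_k$ is a reverse martingale, so $\sup_{k\ge l}|\zeta_k|=O_\Pp(l^{-1/2})$. Therefore
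\begin{equation}\label{basic}
x_{\hk}=O_\Pp\bigl\{k_n^{-1/2}+(\hk/n)^r\bigr\}.
\end{equation}

\emph{Upper bound in (i).} Define $q$ by $q^r=e_n$. Then $k_n/n\ll q\ll1$ and
\begin{equation}\label{q}
k_n^{\theta-1/2}\sim n^\theta q^{1+r+\theta}.
\end{equation}
If $\hk\le nq$, use \eqref{basic}. Otherwise write $k=\hk$ and $\mu=\med(x_1,\dots,x_k)$. The ranks $nq/2<i\le nq$ satisfy $x_i=O_\Pp(q^r)$ uniformly. Their contribution to $kR_n(k)$ gives
\[
|\mu|\le O_\Pp(q^r)+CnR_n(k)(nq)^{-1-\theta}=O_\Pp(q^r).
\]
Next, let $h=\frac12(nq/k)^r\le\frac12$. At least $kh$ ranks lie in $[k(1-h),k]$. Averaging over them and using \eqref{speed} and \eqref{q}, we get
\[
|x_k-\mu|\le\frac{CR_n(k)}{hk^\theta}+Ch(k/n)^r+O_\Pp(k_n^{-1/2})
=O_\Pp\bigl\{q^{1+\theta}(k/n)^{r-\theta}+q^r\bigr\}.
\]
The first term in braces is at most $q^{1+\min(r,\theta)}$. This is at most $q^r$ when $r\le1+\theta$.

\emph{Lower bound in (i).} Let $F_*$ have $A(t)=t^{-r}$. For a small constant $\eta>0$, put $v_0=-\log(\eta q)$ and $b=(\eta q)^r/(1+r)$. Let $F_n$ have $A(t)=t^{-r}$ for $t>e^{v_0}$ and $A(t)=b$ otherwise. Then $F_n\in\mathcal H(r,1)$. The number $J$ of the $V_i$ exceeding $v_0$ satisfies $J/(n\eta q)\to1$ in probability.

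For $k<J$, the estimates under $F_n$ and $F_*$ coincide. For $k\ge J$,
\[
x_k=b+(1+b)\zeta_k+\frac Qk,\qquad Q=\sum_{i=1}^n\int_{v_0}^{\max(V_i,v_0)}(e^{-rv}-b)\,dv .
\]
The choice of $b$ makes $\int_{v_0}^\infty(e^{-rv}-b)e^{-v}dv$ vanish. Hence $Q$ is a sum of $n$ independent centered variables, and $Q=O_\Pp(\sqrt{nq})$. Consequently
\[
\max_{k\ge J}|x_k-b|=O_\Pp\{(nq)^{-1/2}\}=o_\Pp(b),\qquad
\sum_{J\le k<n}k^\theta|x_k-b|=O_\Pp(n^{\theta+1/2}).
\]
Also $\max_{k\ge n/4}|x_k-b|=O_\Pp(n^{-1/2})$, so the median of $x_1,\dots,x_{n-1}$ is $b+O_\Pp(n^{-1/2})$. For $k<J$ we use $|x_k-b|\le|\zeta_k|+C(\eta q)^r$. By \eqref{q},
\[
R_n(n-1)\le\{C\eta^{1+r+\theta}+o_\Pp(1)\}\,k_n^{\theta-1/2},
\]
where $C$ does not depend on $\eta$.

On the other hand, the minimum of $R_n$ over $k_0\le k<J$ is at least the global minimum under $F_*$. By \eqref{minvalue}, that minimum, multiplied by $k_n^{1/2-\theta}$, has a positive limit in law. For small $\eta$ and large $n$, we therefore have $\hk\ge J$ with probability at least $3/4$. On that event, $x_{\hk}=b\{1+o_\Pp(1)\}$.

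\emph{Part (ii).} Put $k_n^*=k_n(\log\log n)^{1/(1+2r)}$, so that
\[
(k_n^*/n)^r\sim\sqrt{(\log\log n)/k_n^*}\sim(\log\log n/n)^{r/(1+2r)} .
\]
By the law of the iterated logarithm, $|\zeta_i|\le\frac32\sqrt{(\log\log n)/i}$ for large $n$ and $\log n\le i<n$. For a small random $c$, we also have $|\overline b_i|\le\frac14\sqrt{(\log\log n)/i}$ for $i\le l=\lfloor ck_n^*\rfloor$. On $\log n\le i\le l$ we thus have $\hg_i\to1$ uniformly, and \eqref{cap} holds with $K=l$. Hence $\widehat K_n\ge l\ge k_n$ for large $n$.

If $\hk\le l$, the claimed bound follows from \eqref{basic}. If $\hk>l$, it follows from \eqref{cap}, which gives $|x_{\hk}|\le|x_l|+4\hg_l\sqrt{(\log\log n)/l}$.

Finally, fix $F$ satisfying \eqref{second} and return to $k_n$ from \eqref{kn}. For every fixed $y$, we have $\max_{i\le yk_n}|\overline b_i|=O(k_n^{-1/2})$. The same argument gives $\widehat K_n/k_n\to\infty$. The capped and uncapped minimizers therefore coincide with probability tending to one.

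\section{Auxiliary results}\label{app:aux}

\begin{lemma}[Order statistics and fixed ranks]\label{lem:ideal}
The following hold almost surely.

\emph{(a)} The sequence $\sup_{n\ge i}|V_i-\log(n/i)|$, $i\ge1$, is bounded and tends to zero.

\emph{(b)} Under \eqref{first}, $\nu\to\nu^0$, $x_k\to x_k^0$ and $R_n(k)\to R^0(k)$ for each fixed $k$. If $k\ge\max(2,\nu^0)$, then $x_k^0\ne0$ and $R^0(k)>0$.
\end{lemma}
\begin{proof}
We have $V_i-\log(n/i)=\sum_{j=i}^n(E_j-1)/j+O(1/i)$, and the series converges. This proves (a). By (a) and \eqref{pig}, $\Delta_i\to\Delta_i^0$ and $\delta_i\to\delta_i^0$, which gives the convergence in (b).

Condition on the $\delta_i^0$ and let $k\ge\max(2,\nu^0)$. Then $\hg_k^0$ is a linear form in $E_1,\dots,E_k$ with a positive coefficient on $E_k$, while $\hg_{k-1}^0$ does not involve $E_k$. Thus $\hg_k^0\notin\{\gamma_1,\hg_{k-1}^0\}$ almost surely.
\end{proof}

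\begin{lemma}[Coupling with the ideal sequence]\label{lem:coupling}
Under \eqref{first} and \eqref{second}, for all sufficiently small $\kappa>0$,
\[
\max_{k\le N}\Bigl\{k^{\kappa-1}\sum_{i\le k}|\delta_i-\delta_i^0|+k^{\kappa-1/2}|M_k-M_k^0|\Bigr\}\xrightarrow{\Pp}0 .
\]
\end{lemma}
\begin{proof}
The constants in this proof are deterministic. By \eqref{second} and \eqref{pig}, $|\pi(v)-p|\le Ce^{-cv}$ for some $c\in(0,1]$ and all $v\ge0$. Jensen's inequality gives $\Ep e^{-cV_{i+1}}\le\{(i+1)/(n+1)\}^c$. Since $E_i$ is independent of $V_{i+1}$,
\[
\Ep|\delta_i-\delta_i^0|+\Ep(d_i-d_i^0)^2\le Cn^{-c\varepsilon},\qquad i\le N .
\]
Let $\mathcal G_i=\sigma(E_j,U_j:j\ge i)$. Given $\mathcal G_{i+1}$, both terms of $d_i$ have expectation $\int_0^\infty\pi(V_{i+1}+u)\,ie^{-iu}du$. Thus the $d_i-d_i^0$ are martingale differences as $i$ decreases.

For $k\le l\le N$, write $M_k-M_k^0$ as a difference of two partial sums started at $l$. Doob's inequality gives $\Ep\max_{k\le l}|M_k-M_k^0|^2\le Cln^{-c\varepsilon}$. After summation over dyadic blocks, the maximum in the lemma has expectation at most $CN^\kappa n^{-c\varepsilon/2}$. Any $\kappa<c\varepsilon/2$ will do.
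\end{proof}

\begin{lemma}[Weights and bias sums]\label{lem:weights}
Assume \eqref{first} and \eqref{second}, with $\kappa\le1/3$ as above. There are random $z_n$ converging to a finite limit $z$ such that
\[
\hp_k=p+O(k^{-\kappa}),\qquad\sum_{j=m}^k\frac{\delta_j}j=p\log k+z_n+O(k^{-\kappa}).
\]
For every $\beta>0$,
\[
\frac1k\sum_{i=m}^k\Bigl(\frac ik\Bigr)^{\beta-1}\{1+O(i^{-\kappa})\}\,b_i=\frac{pA(n/k)}{\beta+r}\{1+o(1)\}.
\]
\end{lemma}
\begin{proof}
We have $\sum_{i\le k}(\delta_i^0-p)=O(k^{2/3})$. Partial summation gives the first two assertions for the ideal sequence, with a constant $z$. Lemma~\ref{lem:coupling} and partial summation transfer them to the sample, with $z_n=z+\sum_{j=m}^N(\delta_j-\delta_j^0)/j\to z$.

By Lemma~\ref{lem:ideal}(a) and uniform convergence, $b_i=pE_iA(n/i)\{1+o(1)\}$. Because the index $-r$ is negative, $A(n/i)/A(n/k)-(i/k)^r\to0$ uniformly for $i\le k\le N$. The strong law gives $k^{-u}\sum_{i\le k}i^{u-1}E_i\to1/u$ for $u>0$. Applying it with $u=\beta$ and $u=\beta+r$ proves the last assertion.
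\end{proof}

\begin{lemma}[Deterministic bounds for the criterion]\label{lem:crit}
Put $D_n(l)=l^{-1}\sum_{l/4<i\le l/2}i^\theta|x_{2i}-x_i|$. For $l\le k$,
\[
\frac lk\,D_n(l)\le R_n(k)\le3k^{\theta-1}\sum_{i\le k}|x_i| .
\]
\end{lemma}
\begin{proof}
Let $\mu=\med(x_1,\dots,x_k)$. The pairs $\{i,2i\}$ with $l/4<i\le l/2$ are disjoint, and $|x_{2i}-x_i|\le|x_{2i}-\mu|+|x_i-\mu|$. This gives the lower bound. At least half of the $|x_i|$ are no smaller than $|\mu|$, so $k|\mu|\le2\sum_{i\le k}|x_i|$. This gives the upper bound.
\end{proof}

\begin{lemma}[No early selection]\label{lem:early}
Let $\beta>1/2$ and $k_n\to\infty$. Suppose that, almost surely, the conclusions of Lemma~\ref{lem:ideal}(b) hold and, for some $\kappa>0$ and all large $n$,
\[
|x_i-\sigma\xi(i)|\le C(i^{-1/2-\kappa}+k_n^{-1/2}),\qquad i\le k_n .
\]
Then, for every $y>0$,
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Pp\bigl(R_n(k)\le yk_n^{\theta-1/2}\text{ for some admissible }k\le\eta k_n\bigr)=0 .
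\]
\end{lemma}
\begin{proof}
Let $D_\xi(l)$ be $D_n(l)$ with $\xi(i)$ in place of $x_i$. The variable $\sqrt i\,\{\xi(2i)-\xi(i)\}$ has a nondegenerate normal law that does not depend on $i$. If an average of nonnegative numbers is at most $u$, at least half of them are at most $2u$. Markov's inequality for the number of such terms gives, with a deterministic constant $C_0$,
\begin{equation}\label{smallball}
\Pp\bigl(D_\xi(l)\le u\,l^{\theta-1/2}\bigr)\le C_0u,\qquad u>0,\quad l=2^j,\quad j\ge2 .
\end{equation}
By the Borel--Cantelli lemma, $D_\xi(2^j)\ge j^{-2}2^{j(\theta-1/2)}$ for large $j$. This dominates the error $C2^{j(\theta-1/2-\kappa)}$. Lemma~\ref{lem:crit} therefore gives, for a finite random $j_0$,
\[
2R_n(k)\ge\tfrac12\sigma D_\xi(2^j)-Ck_n^{\theta-1/2},\qquad j\ge j_0,\quad 2^j\le k<2^{j+1},\quad k\le k_n .
\]
For any $y'>0$, \eqref{smallball} yields
\[
\Pp\Bigl(\min_{4\le2^j\le\eta k_n}D_\xi(2^j)\le y'k_n^{\theta-1/2}\Bigr)
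\le C_0y'\sum_{2^j\le\eta k_n}(2^j/k_n)^{1/2-\theta}=O(y'\eta^{1/2-\theta}).
\]
Choose $y'$ so large that $\sigma y'/2>2y+C$ with probability close to one, and let $\eta\downarrow0$. This handles $k\ge2^{j_0}$. At each of the finitely many smaller admissible ranks, $R_n(k)$ has a positive limit, whereas $k_n^{\theta-1/2}\to0$.
\end{proof}

\begin{lemma}[The limiting criterion]\label{lem:limit}
\emph{(a)} For continuous $f$, the median $\med_tf$ is unique. If $f_n\to f$ locally uniformly on $(0,\infty)$ and $t_n\to t>0$, then any medians of $f_n$ over $(0,t_n)$ converge to $\med_tf$.

\emph{(b)} Almost surely, $\cR(\cdot\,;Y)$ is continuous and positive, tends to infinity at $0$ and at $\infty$, and has a unique minimizer $T$. The variable $T$ is nondegenerate.
\end{lemma}
\begin{proof}
(a) If there were two medians, $f$ would spend zero time strictly between them. This contradicts continuity and the intermediate value theorem. For $U$ uniform on $(0,1)$, $f_n(t_nU)\to f(tU)$ almost surely, and medians converge when the limiting median is unique.

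(b) Since $\Ep|\xi(u)|=O(u^{-1/2})$, the path $Y$ is integrable at zero. Continuity of the criterion follows from (a). The path is constant on no interval, which gives positivity. As in Lemma~\ref{lem:crit}, for $v\le t$,
\begin{equation}\label{contD}
\cR(t;f)\ge\frac vt\,\cD(v;f),\qquad \cD(v;f)=\frac1v\int_{v/4}^{v/2}u^\theta|f(2u)-f(u)|\,du .
\end{equation}
The proof of \eqref{smallball} applies to $\cD(v;\xi)$ for every $v>0$. Hence all $\cD(2^j;\xi)$, $j\in\mathbb Z$, are positive, and $\cD(2^{-j};\xi)\ge j^{-2}2^{j(1/2-\theta)}$ for large $j$. The drift $t^r$ is bounded near zero, so $\cR(t;Y)\to\infty$ as $t\downarrow0$. Since $\xi$ vanishes at infinity, $\cD(t;Y)\ge ct^{\theta+r}$ for large $t$. A minimizer therefore exists.

\emph{Uniqueness.} For each compact interval $I\subset(0,\infty)$ with distinct rational endpoints, fix a smooth $h\ge0$ with support $I$. Adding $zh$ to $\xi$ amounts to adding to $W$ a function with the square-integrable derivative $z\{t^\beta h(t)\}'/(\beta t^{\beta-1})$. By the Cameron--Martin theorem, $Y+zh$ and $Y$ have equivalent laws for every real $z$.

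Let $\mathcal N_I$ be the set of paths $f$ whose criterion has global minimizers $t_1<\min I$ and $t_2>\max I$, with $f\ne\med_{t_2}f$ throughout $I$. Take $f\in\mathcal N_I$. For small $|z|$, the path $f+zh$ stays on the same side of $\med_{t_2}f$ on $I$, so this median does not move. Thus $\cR(t_2;f+zh)-\cR(t_2;f)$ is a nonzero multiple of $z$, while the criterion to the left of $I$ is unchanged. It follows that $f+zh\notin\mathcal N_I$ for all small $z$ of one sign.

Every point of $\{z:Y+zh\in\mathcal N_I\}$ is therefore isolated on one side, so this set is countable. By Fubini's theorem, $\Pp(Y+zh\in\mathcal N_I)=0$ for almost every $z$. Equivalence of the laws gives $\Pp(Y\in\mathcal N_I)=0$. A path that is constant on no interval and has two minimizers belongs to one of the countably many sets $\mathcal N_I$. This proves uniqueness.

\emph{Nondegeneracy.} Suppose that $T=t_0$ almost surely, and take $I\subset(t_0/2,t_0)$. By equivalence, $t_0$ almost surely minimizes $\cR(\cdot\,;Y+zh)$ for every integer $z$. But $\cR(t_0;Y+zh)\ge\cD(t_0;Y+zh)\to\infty$ as $z\to\infty$, whereas $\cR(t_0/2;Y+zh)$ does not depend on $z$. This is a contradiction.
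\end{proof}

\end{document}
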